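\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\calL}{\mathcal L}

\title{Sharp Limits on Unhalved Primal Stepsizes\\under Local Descent Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual methods for $\min_x f(x)+g(x)+h(Ax)$ have $O(1/K)$ ergodic gap rates for primal stepsizes $\tau<2/L$, where $L$ is a global Lipschitz constant of $\nabla f$. We ask how much of this range survives when $L$ is only known to satisfy the descent inequality at each step, as in backtracking. For the proximal gradient method, all of it does. We prove that for PAPC/PDFP$^2$O, with dual stepsize $\eta$, the exact region is $\tau L\le4/3$, $\tau\eta\|A\|^2\le1$. For Condat--V\~u and AFBA/PDDY we enlarge the classical regions and show that the supremum of the admissible values of $\tau L$ is again $4/3$. For Davis--Yin splitting the halved bound $\tau L\le1$ is exact, and for PD3O no positive value is admissible. The obstructions are explicit cycles that pass the test at every step and whose averages converge to a non-solution. For Condat--V\~u and PAPC, a test on two consecutive gradients restores the unhalved range.
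\end{abstract}

\section{Introduction}

Let $f$ be smooth and convex, let $g$ and $h$ be proper, closed, and convex, and let $A:\R^n\to\R^d$ be linear. The problem
\begin{equation}\label{eq:problem}
 \min_x\ f(x)+g(x)+h(Ax)
\end{equation}
has the Lagrangian
\[
 \calL(x,s):=f(x)+g(x)+\ip{Ax}{s}-h^*(s).
\]
Standard methods for finding a saddle point include Condat--V\~u~\cite{Condat,Vu}, PAPC/PDFP$^2$O~\cite{CHZ,DST,LV}, AFBA/PDDY~\cite{LP,Salim}, and PD3O~\cite{Yan}. Their primal and dual stepsizes $\tau,\eta$ are restricted through
\[
 \alpha:=\frac{\tau L}{2},\qquad \beta:=\tau\eta\|A\|^2 .
\]
Classical ergodic gap bounds require $\alpha\le1/2$. Dai and Yan~\cite{DaiYan} recently extended them to $\alpha<1$ for all four methods, under suitable conditions on $\beta$, and concluded that the halving is an artifact of the proofs.

The two kinds of proof, however, need different information about $L$. Suppose that step $k$ evaluates $\nabla f$ at $v^k$ and returns $u^k$. The halved proofs for Condat--V\~u, PAPC, and PDDY with $\beta\le1$ use $L$ only through
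\begin{equation}\label{eq:D}
 f(u^k)\le f(v^k)+\ip{\nabla f(v^k)}{u^k-v^k}+\frac L2\norm{u^k-v^k}^2 .
\end{equation}
We call this the \emph{descent test}. It can be checked during the run, and it underlies the line searches of Malitsky and Pock~\cite{MP} and of Pedregosa and Gidel~\cite{PG}, both of which have $\alpha\le1/2$. The unhalved proofs use cocoercivity between the iterate and an unknown solution, which cannot be checked. This raises the question we study:
\begin{quote}
\emph{Is the halving still an artifact when $L$ is only known to pass the descent test?}
\end{quote}
For the proximal gradient method it is, since every $\alpha<1$ is then admissible~\cite{Salzo}. We show that the answer changes for every $\beta>0$, and that it depends on the algorithm.

Other work on local smoothness designs new stepsize rules and proves sufficient conditions for them~\cite{Atenas,CKS,LTSP}. We keep the classical iterations and look for the best constant in the classical test. We know of no earlier guarantee for these iterations from \eqref{eq:D} with $\alpha>1/2$, and of no earlier obstruction to it inside the regions of~\cite{DaiYan}.

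Our positive results follow the residual-to-gap principle of~\cite{DaiYan}, with a different potential paying for the residual: the value $\calL(u^k,s^k)$ of the Lagrangian at the current pair. To estimate its change, we compare the primal iterate with its predecessor and the dual iterate with its successor. Function values also enter the Lyapunov functions in~\cite{CKS,LTSP,UBTG}, and such time-shifted inequalities correspond to the multipliers of Zames and Falb~\cite{ZF}. For the negative results we prescribe a cycle and then interpolate $f$, an approach used for the heavy-ball method in~\cite{GTD}.

The paper makes three contributions.
\begin{enumerate}
\item We prove an abstract transfer theorem that uses no cocoercivity. It gives $O(1/K)$ gap bounds from \eqref{eq:D} alone for Condat--V\~u, PAPC, and PDDY, on regions strictly larger than the halved ones.
\item We construct cycles showing that none of the four methods tolerates $\alpha>2/3$, however small $\beta>0$ is. The counterexamples determine the exact region for PAPC, the exact threshold $\alpha=1/2$ for Davis--Yin splitting, and the empty region for PD3O. In particular, the constant in the line search of~\cite{PG} is optimal.
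\item We show that a test on consecutive gradients recovers the entire regions of~\cite{DaiYan} for Condat--V\~u and PAPC.
\end{enumerate}

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:abstract} contains the abstract theorem. The main results are stated in Section~\ref{sec:main}. Their positive parts are proved in Section~\ref{sec:verify} and their negative parts in Section~\ref{sec:counter}.

\section{Problem setup and notation}\label{sec:setup}

We write $\Delta z^k:=z^k-z^{k-1}$ and $d_f(u,v):=f(u)-f(v)-\ip{\nabla f(v)}{u-v}$. For a symmetric, possibly indefinite matrix $M$, let $\ip{z}{z'}_M:=\ip{z}{Mz'}$ and $\norm z_M^2:=\ip zz_M$. The indicator function of a set $C$ is $\iota_C$.

\begin{assumption}\label{ass}
The functions $f,g,h$ are proper, closed, and convex, and $f$ is differentiable on $\R^n$ with an $L_f$-Lipschitz gradient. The Lagrangian has a saddle point $w^\star=(x^\star,s^\star)$, with value $\calL^\star$.
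\end{assumption}

No relation between $L_f$ and the stepsizes is assumed. From now on, $L=2\alpha/\tau$ is only the constant used in a test. Besides \eqref{eq:D}, we consider the \emph{secant test}
\begin{equation}\label{eq:S}
 \norm{\nabla f(u^k)-\nabla f(v^k)}^2\le L\ip{\nabla f(u^k)-\nabla f(v^k)}{u^k-v^k},
\end{equation}
which bounds the local cocoercivity estimate of~\cite{LTSP}. Both tests hold automatically when $L\ge L_f$.

A run produces pairs $w^k=(u^k,s^k)$, whose averages over $k=1,\dots,K$ are denoted by $\bar u^K,\bar s^K$. Comparison pairs $w=(x,s)$ range over $\operatorname{dom}g\times\operatorname{dom}h^*$. Fix an algorithm and $\alpha,\beta>0$.
\begin{itemize}
\item A test \emph{certifies} $(\alpha,\beta)$ if, under Assumption~\ref{ass}, every run with these parameters that passes the test for all $k\ge1$ satisfies
\[
 \calL(\bar u^K,s)-\calL(x,\bar s^K)\le \frac{C(x,s)}{K},\qquad K\ge1,
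\]
for some function $C$ that is bounded on bounded sets.
\item A test \emph{fails} at $(\alpha,\beta)$ if some problem satisfying Assumption~\ref{ass}, with $f$ strongly convex and $C^\infty$, has a periodic run that passes the test for all $k$ and for which $\lim_K\bar u^K\ne x^\star$.
\end{itemize}
In the second case the gap does not even tend to zero. Indeed, if $f$ is $\mu$-strongly convex, then $\calL(\bar u^K,s^\star)-\calL(x^\star,\bar s^K)\ge\frac\mu2\norm{\bar u^K-x^\star}^2$.

The substitution $x=\sqrt\tau\,\tilde x$, $s=\sqrt\eta\,\tilde s$ preserves the iterations, the tests, and the Lagrangian values. In Sections~\ref{sec:abstract}, \ref{sec:verify}, and~\ref{sec:counter} we therefore take
\[
 \tau=\eta=1,\qquad L=2\alpha,\qquad \|A\|^2=\beta .
\]

\section{Abstract Lagrangian transfer theorem}\label{sec:abstract}

Let $B$ be a $d\times n$ matrix and $R$ a symmetric matrix with $RB=B$. Set
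\[
 M:=\begin{pmatrix}I&B^\top\\ B&R\end{pmatrix}.
\]
We consider sequences that satisfy, for $k\ge1$,
\begin{equation}\label{eq:incl}
\begin{aligned}
 p^k&:=-A^\top s^k-\Delta u^k-B^\top\Delta s^k\in\nabla f(v^k)+\partial g(u^k),\\
 r^k&:=Au^k-B\Delta u^k-R\Delta s^k\in\partial h^*(s^k).
\end{aligned}
\end{equation}
Define
\[
 \varepsilon_k:=d_f(u^k,v^k),\quad \nu^k:=\Delta s^k+B\Delta u^k,\quad
 \calL_k:=\calL(u^k,s^k),\quad D_k(w):=\tfrac12\norm{w^k-w}_M^2 .
\]
By convexity, $(f+g)(x)\ge(f+g)(u^k)+\ip{p^k}{x-u^k}-\varepsilon_k$ for all $x$. Together with the subgradient inequality for $r^k=Au^k-R\nu^k$, this gives
\begin{align}
 \calL_k-\calL(x,s^k)&\le\ip{\Delta u^k+B^\top\Delta s^k}{x-u^k}+\varepsilon_k,\label{eq:P}\\
 \calL(u^k,s)-\calL_k&\le\ip{\nu^k}{s-s^k}_R.\label{eq:Q}
\end{align}
Their sum is the usual one-step gap inequality:
\begin{equation}\label{eq:gap}
\begin{aligned}
 G_k(w):=\calL(u^k,s)-\calL(x,s^k)&\le\ip{\Delta w^k}{w-w^k}_M+\varepsilon_k\\
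 &=D_{k-1}(w)-D_k(w)-\tfrac12\norm{\Delta w^k}_M^2+\varepsilon_k .
\end{aligned}
\end{equation}

\begin{theorem}[Lagrangian transfer]\label{thm:abstract}
Let Assumption~\ref{ass} and \eqref{eq:incl} hold, with $R\succeq0$. Let $b,c,\lambda\ge0$ satisfy $b^2=c\lambda$, and set
\begin{align*}
 \Psi(\xi,\sigma)&:=\tfrac12\norm{(\xi,\sigma)}_M^2+b\bigl(\norm\xi^2+\ip{B\xi}\sigma\bigr)
 -\tfrac\lambda4\norm\sigma_R^2-c\norm{\sigma+B\xi}_R^2,\\
 E_k&:=b(\calL_k-\calL^\star)+c\norm{\nu^k}_R^2 .
\end{align*}
Suppose that
\begin{align}
 \norm{(\xi,\sigma)}_M^2&\ge\lambda\norm\sigma_R^2&&\text{for all }(\xi,\sigma),\label{eq:H1}\\
 (1+b)\varepsilon_k&\le\Psi(\Delta w^k)&&\text{for all }k\ge1.\label{eq:H2}
\end{align}
Then, for every $w=(x,s)$ and $K\ge1$,
\begin{equation}\label{eq:rate}
 \calL(\bar u^K,s)-\calL(x,\bar s^K)\le
 \frac{D_0(w)+\frac\lambda2\norm{s-s^\star}_R^2+E_1+\varepsilon_1}{K}.
\end{equation}
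If moreover $M$ and $\Psi$ are positive definite and \eqref{eq:H2} holds with $\vartheta\Psi$ in place of $\Psi$ for some $\vartheta<1$, then $w^k$ converges to a saddle point.
\end{theorem}

\begin{proof}
Let $k\ge2$. Add \eqref{eq:P} with $x=u^{k-1}$ to \eqref{eq:Q} at index $k-1$ with $s=s^k$. The term $\calL(u^{k-1},s^k)$ cancels, leaving
\[
 \calL_k-\calL_{k-1}\le-\norm{\Delta u^k}^2-\ip{B\Delta u^k}{\Delta s^k}
 +\ip{\nu^{k-1}}{\Delta s^k}_R+\varepsilon_k .
\]
Multiply by $b$ and use Young's inequality
\begin{equation}\label{eq:young}
 b\,|\ip\nu\sigma_R|\le c\norm\nu_R^2+\tfrac\lambda4\norm\sigma_R^2 .
\end{equation}
The result is $E_k-E_{k-1}\le\frac12\norm{\Delta w^k}_M^2-\Psi(\Delta w^k)+b\varepsilon_k$. Adding \eqref{eq:gap} yields
\begin{equation}\label{eq:descent}
 G_k(w)+\Psi(\Delta w^k)-(1+b)\varepsilon_k\le\bigl(D_{k-1}(w)+E_{k-1}\bigr)-\bigl(D_k(w)+E_k\bigr).
\end{equation}

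Next we bound $E_k$ from below. For $k\ge1$, inequality \eqref{eq:Q} with $s=s^\star$ and $\calL(u^k,s^\star)\ge\calL^\star$ give $\calL_k-\calL^\star\ge\ip{\nu^k}{s^k-s^\star}_R$. By \eqref{eq:young} and \eqref{eq:H1},
\begin{equation}\label{eq:lower}
 E_k\ge-\tfrac\lambda4\norm{s^k-s^\star}_R^2\ge-D_k(w)-\tfrac\lambda2\norm{s-s^\star}_R^2 .
\end{equation}
Sum \eqref{eq:descent} over $2\le k\le K$ and add $G_1(w)\le D_0(w)-D_1(w)+\varepsilon_1$. Then \eqref{eq:H2}, \eqref{eq:lower}, and Jensen's inequality give \eqref{eq:rate}.

For the last assertion take $w=w^\star$, so that $G_k\ge0$. The sequence $D_k(w^\star)+E_k$ is nonincreasing. It is at least $\frac12D_k(w^\star)$ by \eqref{eq:H1} and the first inequality in \eqref{eq:lower}. Hence $w^k$ is bounded and $\sum_k\Psi(\Delta w^k)<\infty$, so $\Delta w^k\to0$ and $\varepsilon_k\to0$. Inequalities \eqref{eq:P} and \eqref{eq:Q} at $w^\star$ now give $\calL_k\to\calL^\star$, and thus $E_k\to0$. By \eqref{eq:gap} and lower semicontinuity, any cluster point $\hat w$ is a saddle point. Taking $w^\star=\hat w$ shows that $D_k(\hat w)$ converges, and its limit must be zero.
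\end{proof}

\begin{remark}
The choice $b=c=\lambda=0$ is the halved analysis. Without a dual variable, $\Psi=(\frac12+b)\norm\xi^2$ and $b$ is unrestricted, so every $\alpha<1$ is reached. With a dual variable we will need $b\le\frac12$, and $(\frac12+b)/(1+b)$ then stops at $\frac23$. Section~\ref{sec:counter} shows that no other argument can pass this value.
\end{remark}

\section{Algorithms and unified theorems}\label{sec:main}

We write each method in terms of its primal output $u^k$ and its gradient point $v^k$.

\paragraph{Condat--V\~u.} Here $v^k=u^{k-1}$ and
\[
 u^k=\prox_{\tau g}\bigl(v^k-\tau\nabla f(v^k)-\tau A^\top s^{k-1}\bigr),\qquad
 s^k=\prox_{\eta h^*}\bigl(s^{k-1}+\eta A(2u^k-v^k)\bigr).
\]

\paragraph{PD3O.} The point $v^k$ and the primal step are those of Condat--V\~u, and
\[
 s^k=\prox_{\eta h^*}\bigl(s^{k-1}+\eta A(2u^k-v^k-\tau\nabla f(u^k)+\tau\nabla f(v^k))\bigr).
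\]

\paragraph{PDDY/AFBA.} One step consists of
\begin{gather*}
 s^k=\prox_{\eta h^*}(s^{k-1}+\eta Au^{k-1}),\qquad v^k=u^{k-1}-\tau A^\top\Delta s^k,\\
 u^k=\prox_{\tau g}\bigl(v^k-\tau\nabla f(v^k)-\tau A^\top s^k\bigr).
\end{gather*}
For $A=I$ and $\tau\eta=1$ this is Davis--Yin splitting~\cite{DavisYin}, and \eqref{eq:D} with $\alpha=\frac12$ is the test of~\cite{PG}.

\paragraph{PAPC/PDFP$^2$O.} Here $g\equiv0$, $v^k=u^{k-1}$, and
\[
 s^k=\prox_{\eta h^*}\bigl((I-\tau\eta AA^\top)s^{k-1}+\eta A(v^k-\tau\nabla f(v^k))\bigr),\qquad
 u^k=v^k-\tau\nabla f(v^k)-\tau A^\top s^k .
\]

\begin{theorem}[Descent test]\label{thm:main}
The descent test certifies every pair $(\alpha,\beta)$ in the third column of Table~\ref{tab} and fails at every pair in the fourth. In particular:
\begin{enumerate}
\item for PAPC it certifies $(\alpha,\beta)$ if and only if $\tau L\le4/3$ and $\beta\le1$;
\item for Condat--V\~u and PDDY the supremum of the certified values of $\tau L$ is $4/3$;
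\item for Davis--Yin splitting it certifies the stepsize if and only if $\tau L\le1$.
\end{enumerate}
If $\beta<1$ and $(\alpha',\beta)$ lies in the third column for some $\alpha'>\alpha$, then every run that passes the test also converges to a saddle point.
\end{theorem}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{2}
\caption{Regions for the descent test, with $\alpha=\tau L/2$ and $\beta=\tau\eta\|A\|^2$.}\label{tab}
\begin{tabular}{l|l|l|l}
\toprule
Algorithm&Halved proofs&Certified&Fails\\ \hline
Condat--V\~u&$2\alpha+\beta\le1$ \cite{CP}&$\alpha<\frac23,\ \beta\le\dfrac{(2-3\alpha)^2}{4(1-\alpha)}$&$\alpha>\frac23$\\
PD3O&none&none&all $\alpha,\beta>0$\\
PDDY/AFBA&$\alpha\le\frac12,\ \beta\le1$ \cite{PG,DaiYan}&$\beta\le1,\ \alpha\le\dfrac2{3-\beta+\sqrt{\beta^2+3\beta}}$&$\alpha>\dfrac2{3+\beta}$\\
PAPC&$\alpha\le\frac12,\ \beta\le1$ \cite{DST}&$\alpha\le\frac23,\ \beta\le1$&$\alpha>\frac23$ or $\beta>1$\\
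\bottomrule
\end{tabular}
\end{table}

The Condat--V\~u bound equals $1-2\alpha+\alpha^2/(4-4\alpha)$, and the PDDY bound exceeds $\frac12$ when $\beta<1$. Both therefore improve on the halved condition for every $\beta\in(0,1)$.

\begin{theorem}[Secant test]\label{thm:secant}
The secant test certifies $\alpha+\beta<1$ for Condat--V\~u, and $\alpha<1$, $\beta<4/3$ for PAPC.
\end{theorem}

These are the regions obtained in~\cite{DaiYan} under the global hypothesis $L\ge L_f$.

\begin{remark}[Backtracking]
Fix a certified pair $(\alpha,\beta)$. Whenever a step violates the test, discard it, replace $(\tau,\eta)$ by $(\tau/2,2\eta)$, and restart the run and the averages from the last accepted pair. No step is rejected once $\tau\le2\alpha/L_f$, so there is a final run, and the theorems apply to it. Where the test fails, any rule that keeps accepted stepsizes can cycle forever. This includes Variant~1 of~\cite[Algorithm~1]{PG} if the factor $\frac12$ in its test is increased by any amount.
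\end{remark}

\section{Algorithm-specific verification}\label{sec:verify}

The optimality conditions of the proximal steps show that three of the iterations are equivalent to \eqref{eq:incl}, with
\[
 (B,R)=(-A,I)\ \text{for Condat--V\~u},\qquad (A,I)\ \text{for PDDY},\qquad (0,I-AA^\top)\ \text{for PAPC}.
\]
In the first two cases, completing the square in either variable gives
\begin{equation}\label{eq:M}
 \norm{(\xi,\sigma)}_M^2\ge(1-\beta)\max\{\norm\xi^2,\norm\sigma^2\}\qquad(\beta\le1).
\end{equation}
The descent test reads $\varepsilon_k\le\alpha\norm{u^k-v^k}^2$.

\subsection{Verification for Condat--V\~u}

Take $0<b<\frac12$, $c=\frac14$, and $\lambda=4b^2$. Then
\[
 \Psi(\xi,\sigma)=\Bigl(\frac12+b\Bigr)\norm\xi^2-\frac{\norm{A\xi}^2}{2(1-2b)}
 +\Bigl(\frac14-b^2\Bigr)\Bigl\lVert\sigma-\frac{A\xi}{1-2b}\Bigr\rVert^2 .
\]
Since $u^k-v^k=\Delta u^k$, condition \eqref{eq:H2} holds if
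\[
 \beta\le(1-2b)\bigl(1+2b-2(1+b)\alpha\bigr).
\]
This also implies $\lambda<1-\beta$, so \eqref{eq:H1} follows from \eqref{eq:M}. For $\alpha<\frac23$ we may choose $b=\alpha/(4-4\alpha)$, and the right-hand side becomes $(2-3\alpha)^2/(4-4\alpha)$. Theorem~\ref{thm:abstract} gives the gap bound. Both $M$ and $\Psi$ are positive definite, so choosing $b$ for $\alpha'$ gives convergence.

\subsection{Verification for PAPC/PDFP$^2$O}

For $\beta\le1$ we have $R\succeq0$. Take $0<b\le\frac12$, $c=\frac14$, and $\lambda=4b^2\le1$. Then \eqref{eq:H1} holds, and
\[
 \Psi(\xi,\sigma)=\bigl(\tfrac12+b\bigr)\norm\xi^2+\bigl(\tfrac14-b^2\bigr)\norm\sigma_R^2 .
\]
With $b=\frac12$, condition \eqref{eq:H2} holds for all $\alpha\le\frac23$. If $\alpha<\frac23$ and $\beta<1$, choose $b<\frac12$ with $(1+b)\alpha<\frac12+b$. Then $M$ and $\Psi$ are positive definite, and the run converges.

\subsection{Verification for PDDY/AFBA}

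Let $0<\beta\le1$ and $0<\theta<\frac12$. Take $\lambda=1-\beta$, $b=\lambda\theta$, and $c=\lambda\theta^2$, so that \eqref{eq:H1} follows from \eqref{eq:M}. With $a:=A^\top\sigma$,
\begin{align*}
 \Psi(\xi,\sigma)={}&\tfrac12\norm{\xi+a}^2-\tfrac12\norm a^2
 +\Bigl(\frac\beta2+\frac{\lambda(1-4\theta^2)}4\Bigr)\norm\sigma^2\\
 &+\lambda\theta\norm\xi^2-\lambda\theta^2\norm{A\xi}^2+\lambda\theta(1-2\theta)\ip\xi a .
\end{align*}
Using $\norm\sigma^2\ge\norm a^2/\beta$ and $\norm{A\xi}^2\le\beta\norm\xi^2$, we get $\Psi\ge\frac12\norm{\xi+a}^2+\lambda Q$, where
\begin{align*}
 Q&:=\theta(1-\beta\theta)\norm\xi^2+\theta(1-2\theta)\ip\xi a+\frac{1-4\theta^2}{4\beta}\norm a^2\\
 &\phantom{:}=\frac{\theta(1-2\theta)}{1-2\lambda\theta}\norm{\xi+a}^2
 +\frac{1+2\lambda\theta}{4\beta(1-2\lambda\theta)}\norm{2\beta\theta\xi-(1-2\theta)a}^2 .
\end{align*}
Since $u^k-v^k=\Delta u^k+A^\top\Delta s^k$, condition \eqref{eq:H2} holds whenever
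\begin{equation}\label{eq:pddy}
 \alpha\le\frac{1-4\lambda\theta^2}{2(1-2\lambda\theta)(1+\lambda\theta)} .
\end{equation}
Choose $1/\theta=2\bigl(1+\beta+\sqrt{\beta^2+3\beta}\bigr)$, so that $4\lambda\theta^2-4(1+\beta)\theta+1=0$. The right-hand side of \eqref{eq:pddy} then equals
\[
 \frac{4\theta}{1+4\lambda\theta}=\frac2{3-\beta+\sqrt{\beta^2+3\beta}},
\]
and Theorem~\ref{thm:abstract} gives the gap bound. If $\beta<1$, then $M\succ0$, and $\Psi=0$ forces first $\xi=a=0$ and then $\sigma=0$. The convergence assertion follows.

\subsection{Verification for the secant test}

We prove Theorem~\ref{thm:secant}. This time the residual is paid for by $W_k:=\frac12\norm{\Delta w^k}_M^2$. Put
\[
 \gamma^k:=\nabla f(u^k)-\nabla f(u^{k-1}),\qquad \pi_k:=\ip{\gamma^k}{\Delta u^k}\ge\varepsilon_k\ge0 .
\]
The test says that $\norm{\gamma^k}^2\le2\alpha\pi_k$. Monotonicity of $\partial g$ and $\partial h^*$, applied to \eqref{eq:incl} at $k$ and $k+1$, gives $\ip{\gamma^k}{\Delta u^{k+1}}\le-\ip{\Delta^2w^{k+1}}{\Delta w^{k+1}}_M$. Equivalently,
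\begin{equation}\label{eq:W}
 \pi_k\le W_k-W_{k+1}-\ip{\gamma^k}{\Delta^2u^{k+1}}-\tfrac12\norm{\Delta^2w^{k+1}}_M^2 .
\end{equation}

\subsubsection{Condat--V\~u}

By \eqref{eq:M}, the last two terms of \eqref{eq:W} sum to at most $\norm{\gamma^k}^2/(2-2\beta)\le\alpha\pi_k/(1-\beta)$. Hence $\sum_k\varepsilon_k\le(1-\beta)W_1/(1-\alpha-\beta)$, and \eqref{eq:gap} yields
\[
 \calL(\bar u^K,s)-\calL(x,\bar s^K)\le\frac1K\Bigl(D_0(w)+\frac{1-\beta}{1-\alpha-\beta}\,W_1\Bigr).
\]

\subsubsection{PAPC/PDFP$^2$O}

The first step is a version, for consecutive iterates, of the large-step estimate in~\cite{LiYan}. Let $\delta:=\max\{0,1-1/\beta\}<\frac14$, so that $R\succeq-\delta AA^\top$. With $a^k:=A^\top\Delta s^k$ we have $\Delta^2u^{k+1}=-\gamma^k-a^{k+1}$. The last two terms of \eqref{eq:W} therefore sum to
\[
 \tfrac12\norm{\gamma^k}^2-\tfrac12\norm{a^{k+1}}^2-\tfrac12\norm{\Delta^2s^{k+1}}_R^2
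 \le\alpha\pi_k-\bigl(\tfrac12-\delta\bigr)\norm{a^{k+1}}^2+\delta\norm{a^k}^2 .
\]
For $\hat W_k:=W_k+\delta\norm{a^k}^2\ge\frac12\norm{\Delta u^k}^2$, this gives
\[
 (1-\alpha)\pi_k+\bigl(\tfrac12-2\delta\bigr)\norm{a^{k+1}}^2\le\hat W_k-\hat W_{k+1}.
\]
Thus $\pi_k$ and $\norm{a^k}^2$ are summable, and $\gamma^k$ and $\Delta u^k$ are bounded. Inequality \eqref{eq:gap} does not require $R\succeq0$. Summing it, we find a constant $C_1$ such that
\begin{equation}\label{eq:sum}
 \sum_{k=1}^KG_k(w)\le D_0(w)+C_1+\frac\delta2\norm{A^\top(s^K-s)}^2 .
\end{equation}

It remains to bound $A^\top s^K=-\Delta u^K+\gamma^K-\nabla f(u^K)$. Let $n_k:=\norm{\nabla f(u^k)-\nabla f(x^\star)}$. Since $G_k(w^\star)\ge d_f(u^k,x^\star)\ge n_k^2/(2L_f)$, inequality \eqref{eq:sum} gives
\[
 \sum_{k=1}^Kn_k^2\le C_2(1+n_K^2)
\]
with $C_2$ independent of $K$. Suppose that $n_K\to\infty$ along a subsequence. The increments of $n_k$ are bounded, so $n_{K-j}/n_K\to1$ along it for every fixed $j$. Keeping the last $J$ terms of the sum and dividing by $n_K^2$ gives $J\le C_2$ for every integer $J$, a contradiction. Hence $A^\top s^K$ is bounded, and \eqref{eq:sum} with Jensen's inequality proves Theorem~\ref{thm:secant}.

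\section{Counterexamples to the relaxed descent test}\label{sec:counter}

In each example we prescribe a periodic orbit and the gradients along it. The following lemma then supplies $f$.

\begin{lemma}\label{lem}
Let $N\ge2$ and $\zeta\ne0$. Let the vectors $v^k,a^k$, $k\in\mathbb Z_N$, satisfy
\begin{equation}\label{eq:interp}
 \sum_ka^k=0,\qquad \ip{a^k-a^j}{v^k}>0\quad(j\ne k).
\end{equation}
For all small $\mu>0$ there is a $\mu$-strongly convex $C^\infty$ function $f_\mu$ with Lipschitz gradient such that $\nabla f_\mu(v^k)=a^k$, $\nabla f_\mu(0)=\mu\zeta$, and
\[
 \lim_{\mu\to0}d_{f_\mu}(u,v^k)=\max_j\ip{a^j-a^k}u\qquad\text{for all }u\text{ and }k.
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:interp} over $j$ gives $\ip{a^k}{v^k}>0$. Consider the Lipschitz convex function
\[
 x\mapsto\max\Bigl\{\mu+\mu\ip\zeta x,\ \max_k\ip{a^k-\mu v^k}x\Bigr\}.
\]
For small $\mu$, it equals the first affine piece near $0$ and the piece with index $k$ near $v^k$. Convolve it with an even smooth probability density supported in a ball of radius at most $\mu$, small enough that the function is unchanged near these points. Then add $\frac\mu2\norm x^2$. The result has the stated regularity and gradients. As $\mu\to0$ it converges pointwise to $\max_j\ip{a^j}x$, which is nonnegative because $\sum_ja^j=0$. The value of this limit at $v^k$ is $\ip{a^k}{v^k}$, and the formula follows.
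\end{proof}

All our examples share three properties. The functions $g$ and $h$ are indicators of polyhedra containing $0$, so a saddle point exists. Small multiples of $\pm\zeta$ are feasible for \eqref{eq:problem}, so $\nabla f_\mu(0)=\mu\zeta$ implies $x^\star\ne0$. The orbit has mean zero, so $\bar u^K\to0$. To prove failure, it therefore suffices to verify the iteration, condition \eqref{eq:interp}, and
\begin{equation}\label{eq:pass}
 \max_j\ip{a^j-a^k}{u^k}<\alpha\norm{u^k-v^k}^2\qquad(k\in\mathbb Z_N).
\end{equation}

\subsection{A common periodic orbit}\label{sec:orbit}

Let $m\ge3$ and $N=m^2$. Let $(e_k)_{k\in\mathbb Z_N}$ be the standard basis of $\R^N$, and put $\bar e_k:=e_k-\mathbf 1/N$. For $1\le l\le m$, let $z_l^k$ be the unique $N$-periodic sequence with mean zero and
\[
 \Delta z_l^k=\bar e_k+\bar e_{k-1}+\dots+\bar e_{k-l+1}.
\]
By uniqueness, the cyclic shift of coordinates maps $z_l^k$ to $z_l^{k+1}$. If $|j|$ denotes the distance from $j$ to $N\mathbb Z$, then
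\begin{equation}\label{eq:phi}
 \varphi_l(j):=\ip{\Delta z_l^0}{\Delta z_l^j}=\max\{l-|j|,0\}-l^2/N .
\end{equation}
Set $X_1:=(\R^N)^3$, $X_2:=\R^N$, and
\[
 y^k:=\bigl(z_{m-1}^k,\ \sqrt{2m-1}\,z_1^k,\ \sqrt2\,\bar e_k\bigr)\in X_1,\qquad z^k:=z_m^k\in X_2 .
\]
The weights are chosen so that $(m-1)^2+(2m-1)=m^2$. We have
\begin{equation}\label{eq:norms}
 \norm{\Delta y^k}^2=3m+1,\qquad\norm{\Delta z^k}^2=m-1,\qquad\Delta^2z^k=e_k-e_{k-m}.
\end{equation}

The primal and dual spaces are both $X_1\times X_2$. Let $\beta_0:=\beta$ for Condat--V\~u and PDDY, and $\beta_0:=\min\{\beta,\frac12\}$ for PAPC. Define
\[
 A:=\operatorname{diag}\bigl(\sqrt\beta\,I,\sqrt{\beta_0}\,I\bigr),\qquad
 h:=\iota_{X_1\times\{0\}},\qquad\zeta:=((\mathbf 1,0,0),0).
\]
Then $B=\chi A$ and $R|_{X_2}=\varrho I$, where $(\chi,\varrho)$ equals $(-1,1)$, $(1,1)$, and $(0,1-\beta_0)$ for Condat--V\~u, PDDY, and PAPC, respectively. In all three cases
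\[
 \kappa:=\varrho/\beta_0-\chi^2=1/\beta_0-1>-1 .
\]
The orbit is
\[
 u^k:=\bigl(y^k,\ \sqrt{\varrho/\beta_0}\,\Delta z^k\bigr),\qquad
 s^k:=\bigl(0,\ (z^k-\chi\Delta z^k)/\sqrt\varrho\bigr).
\]
Substituting into the definitions in \eqref{eq:incl} gives $r^k\in X_1\times\{0\}=\partial h^*(s^k)$ and
\[
 p^k=\bigl(-\Delta y^k,\ -\sqrt{\beta_0/\varrho}\,(z^k+\kappa\Delta^2z^k)\bigr),\qquad\sum_kp^k=0 .
\]
Only the inclusion for $p^k$ remains to be arranged.

By shift invariance, $\omega(j):=\ip{p^k}{u^{k+j}-u^k}$ does not depend on $k$. We claim that
\begin{equation}\label{eq:omega}
 0\le\omega(j)<\omega(-1)=2m+3+2\kappa\qquad\text{for }j\not\equiv-1\pmod N.
\end{equation}
Clearly $\omega(0)=0$. For $1\le j\le N-1$, split $\omega(j)$ into three parts.
\begin{enumerate}
\item The first two components of $y$, together with $-\ip{z^0}{\Delta z^j-\Delta z^0}$, give a function of $j$ that vanishes at $0$. Since $\ip{z^0}{\Delta z^{j-1}}=\ip{z^1}{\Delta z^j}$, its increment from $j-1$ to $j$ is
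\[
 \varphi_m(j-1)-\varphi_{m-1}(j)-(2m-1)\varphi_1(j).
\]
By \eqref{eq:phi}, this is $2$ for $j<m$, $1$ for $j=m$, and $0$ for $m<j\le N-1$. The first part thus equals $\min\{2j,2m-1\}$.
\item The third component of $y$ gives $-2\ip{e_0-e_{-1}}{e_j-e_0}$. This is $4$ for $j=N-1$ and $2$ otherwise.
\item The remaining term is $-\kappa\ip{e_0-e_{-m}}{\Delta z^j-\Delta z^0}$. It is $0$ for $j<m$, $\kappa$ for $m\le j<N-m$, and $2\kappa$ for $j\ge N-m$.
\end{enumerate}
Adding the three parts and using $\kappa>-1$ proves \eqref{eq:omega}. In particular,
\begin{equation}\label{eq:max}
 \max_j\ip{p^j-p^k}{u^k}=\max_j\omega(k-j)=2m+3+2\kappa .
\end{equation}

\subsection{Failure of Condat--V\~u and PAPC for $\alpha>2/3$}

Take $g\equiv0$ and $a^k:=p^k$, so that \eqref{eq:incl} holds. Since $v^k=u^{k-1}$,
\[
 \ip{a^k-a^j}{v^k}=\omega(-1)-\omega(k-1-j)>0\qquad(j\ne k),
\]
which gives \eqref{eq:interp}. By \eqref{eq:norms} and \eqref{eq:max}, condition \eqref{eq:pass} holds as soon as
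\[
 2m+3+2\kappa<\alpha(3m+1).
\]
For any $\alpha>\frac23$ and $\beta>0$, this is true when $m$ is large.

\begin{remark}
In this example the descent inequality holds between every pair of iterates, so testing more pairs would not help. Indeed, the limit of $d_{f_\mu}(u^i,u^j)$ is $\omega(-1)-\omega(i-j-1)\le\omega(-1)$. On the other hand, for $0\le j<N/2$,
\[
 \norm{z_l^{j+1}-z_l^0}^2-\norm{z_l^j-z_l^0}^2=\sum_{i=-j}^j\varphi_l(i)\ge0,
\]
because $\varphi_l$ is nonincreasing in $|i|$ and has mean zero. Hence $\norm{u^i-u^j}^2\ge3m+1$ for $i\not\equiv j$.
\end{remark}

\subsection{Failure of PDDY/AFBA for $\alpha>2/(3+\beta)$}

Now $A=\sqrt\beta\,I$, $s^k=(0,z^{k-1})$, and $v^k=u^{k-1}-(0,\sqrt\beta\,\Delta z^{k-1})$. Let $Y$ be the span of $\zeta$ and all the $u^k$, and let $P$ be the orthogonal projection onto $Y^\perp$. Take
\[
 g:=\iota_Y,\qquad a^k:=p^k+TPv^k,\qquad T>0 .
\]
Then $p^k-a^k\in Y^\perp=\partial g(u^k)$, so \eqref{eq:incl} holds. Also $\sum_ka^k=0$.

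We first check that the points $Pv^k$ are distinct. Suppose that $t\zeta+\sum_kt_ku^k$ has zero $X_1$-component. Its third block gives $\sum_kt_k\bar e_k=0$, so the $t_k$ are all equal. Then $\sum_kt_ku^k=0$ and $t=0$. Thus $Y\cap(\{0\}\times X_2)=\{0\}$, and $P$ is injective on $\{0\}\times X_2$. The vectors $\Delta z^k$, $k\in\mathbb Z_N$, are distinct, and hence so are the $Pv^k$.

The cyclic shift, applied to all four blocks, is orthogonal and preserves $Y$. Therefore $\norm{Pv^k}$ is constant, and
\[
 \ip{a^k-a^j}{v^k}=\ip{p^k-p^j}{v^k}+\frac T2\norm{Pv^k-Pv^j}^2 .
\]
So \eqref{eq:interp} holds for large $T$. Since $Pu^k=0$, the left-hand side of \eqref{eq:pass} is still given by \eqref{eq:max}. Finally, $u^k-v^k=(\Delta y^k,\sqrt\beta(\Delta z^k+\kappa\Delta^2z^k))$, and \eqref{eq:norms} gives
\[
 \norm{u^k-v^k}^2=3m+1+\beta(m-1+2\kappa+2\kappa^2).
\]
Hence \eqref{eq:pass} holds for large $m$ whenever $\alpha>2/(3+\beta)$. For $\beta=1$ we have $A=I$, and this is a Davis--Yin cycle for every $\alpha>\frac12$.

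\subsection{Failure of PAPC for $\beta>1$}

Let $\alpha>0$ be arbitrary. In $\R^2$ take $A=\sqrt\beta\,I$, $N=2$, and
\[
 u^k:=(-1)^k(1,0),\qquad a^k:=(-1)^k(-\alpha,T),\qquad s^k:=-(a^k+2u^k)/\sqrt\beta .
\]
Then $p^k=a^k$ and $r^k=\sqrt\beta\,u^k+2(\beta-1)s^k$. For large $T$,
\[
 \ip{r^k}{s^k}=\alpha-2+2(\beta-1)\norm{s^k}^2>0 .
\]
Let $h$ be the indicator of the segment $[-r^0,r^0]$, and let $\zeta:=r^0$. Since $h^*(s)=|\ip{r^0}s|$, we have $r^k\in\partial h^*(s^k)$, so \eqref{eq:incl} holds. Condition \eqref{eq:interp} reads $2\alpha>0$, and \eqref{eq:pass} reads $2\alpha<4\alpha$.

\subsection{Failure of PD3O for all $\alpha,\beta>0$}

The dual step of PD3O uses the component of $\nabla f$ normal to $\operatorname{dom}g$, which the test does not see. In $\R^3$ let $\rho:=\sqrt{\beta/2}$ and
\[
 Ax:=\rho(x_1+x_2),\qquad g:=\iota_{\{x_2=0\}},\qquad h:=\iota_{\{0\}},\qquad\zeta:=(0,0,1).
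\]
With $T:=\frac32-\alpha-2(2-\alpha)/\beta$, prescribe
\[
 u^k:=(-1)^k(1,0,0),\qquad\nabla f(u^k)=a^{k+1}:=(-1)^k(\alpha,T,0),\qquad s^k:=(-1)^k(2-\alpha)/\rho .
\]
The primal step reduces to $1=-1+\alpha+(2-\alpha)$. The dual step reduces to $2(2-\alpha)/\rho=\rho(3-2\alpha-2T)$, which holds by the choice of $T$. Again \eqref{eq:interp} reads $2\alpha>0$ and \eqref{eq:pass} reads $2\alpha<4\alpha$. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

The four methods share the range $\tau L<2$ when $L$ is a global constant, but they separate when $L$ comes from the descent test. PAPC keeps exactly $\tau L\le4/3$, and the same constant is the supremum for Condat--V\~u and PDDY. For Davis--Yin splitting the halving is intrinsic, and for PD3O the test gives no guarantee. Testing consecutive gradients removes the loss for Condat--V\~u and PAPC.

We have not determined the exact boundary curves for Condat--V\~u and PDDY between the last two columns of Table~\ref{tab}. It is also open whether a secant test suffices for PD3O and PDDY. Finally, the dimension of the cycles in Section~\ref{sec:orbit} grows as $\alpha$ approaches the threshold, so larger constants may be admissible in a fixed dimension.

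\end{document}
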